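\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of an Unknown Source--Target Relation\\ for Random Caching in Small Cell Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small base stations (SBSs), placed according to a Poisson point process, fill their caches at random from a common distribution. This distribution is learned from $n$ local requests and $m$ samples from a source domain. The transfer learning guarantee of Bharath and Nagananda requires the source and target popularity profiles to be close. Here they are arbitrary, and a learning rule is compared with the best label-invariant rule designed with knowledge of both. Suppose that a user is within range of at least one SBS on average, and let $K$ be the mean number of cache slots in range. We show that the minimax excess of expected offloading loss, in the worst case over library sizes, is
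\[
\min\Big\{1,\ \Big(\frac Kn\Big)^{2/3},\ \Big(\frac K{n^2}\Big)^{2/5}+\Big(\frac{K^2m}{n^5}\Big)^{1/6},\ \frac1{\sqrt{Kn}}+\Big(\frac m{Kn^2}\Big)^{1/3}\Big\},
\]
up to an additive $1/n$ and factors polylogarithmic in $n+m$. An explicit rule attains the upper bound, and the lower bound holds even if the source profile is revealed. For small $\epsilon$, and at least of order $\log(1/\epsilon)$ users per macro cell, this determines to similar precision the waiting time needed for an excess of $\epsilon$. An example is given in which a number of requests polylogarithmic in $K$ suffices, whereas every nonnegative linear combination of the source and target estimates needs a number of order $K$.
\end{abstract}

\section{Introduction}
Caches at SBSs relieve the backhaul only if they hold the files that users want. A macro base station (BS) sees few requests compared with the size of a content library, so learning the popularity profile locally takes a long time. Data from another domain, such as a social network, are often plentiful, but their relation to local demand is seldom known.

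Transfer learning (TL) for caching was studied numerically in \cite{BBD}. In \cite{BN}, Bharath and Nagananda analyzed random caching of $N$ files in a Poisson network. They showed that a waiting time of order $N^2\log N/\epsilon^2$ suffices for an offloading loss within $\epsilon$ of the optimum. Pooling source and target samples improves their bound when the two profiles are at sup-norm distance $O(\epsilon/N)$. They noted that this distance must be known, and asked about linear combinations of the two samples. Sufficient conditions for such combinations, again in terms of the distance, were given in \cite{BNP}, and time-varying profiles were treated in \cite{BNGP}. The lower bounds of \cite{PDVI,BBS} concern online caching without a source domain.

A separate line of work, going back to Robbins \cite{Rob}, compares an estimator with the best label-invariant estimator designed for the true distribution \cite{GR,OS}. For a single sample under Kullback--Leibler loss, the regret is $n^{-2/3}$ on large alphabets, up to logarithms. The lower bound is from \cite{OS} and the upper bound from \cite{HNSW}, which is the closest earlier result that we know. In \cite{LH}, the benchmark was compared with coordinatewise rules in Gaussian and Poisson models. Two-sample comparisons of this kind were made for classification in \cite{ADJOPS,AJOS}, and estimation with structural side information was studied in \cite{BT}.

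\subsection{Main contributions of this paper}
We ask how far the TL guarantee of \cite{BN} can be improved. The benchmark is the best rule that treats file labels symmetrically but may otherwise be tailored to the true pair of profiles. It is at least as good as the pooled estimator, the best linear combination, and any symmetric rule tuned to a distance between the profiles. The findings below concern expected loss and assume that a user is within range of at least one SBS on average.
\begin{enumerate}[1)]
\item We prove a lower bound on the worst-case excess over this benchmark, as a function of the two sample sizes and the storage $K$ (Theorem~\ref{thm:lower}).
\item One rule, which knows nothing about the profiles, attains the bound up to logarithmic factors and an additive $1/n$ (Theorem~\ref{thm:upper}). Its guarantee does not depend on $N$.
\item For small $\epsilon$ and a user density above a logarithmic threshold, we obtain the corresponding waiting time (Theorem~\ref{thm:time}). It is not monotone in the storage. For small caches it grows as $m^{1/5}$, until it saturates. For large caches it is governed by $\sqrt{m/K}$, the square root of the number of source samples per cache slot.
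\item Linear combinations can be far from optimal. In one example they need order $K$ requests, where a power of $\log K$ suffices (Proposition~\ref{prop:ex}).
\end{enumerate}
These rates differ from those for estimating a distribution. Even with no source samples, the rate for bounded $K$ is $n^{-4/5}$, and $n^{-2/3}$ occurs only when $K$ is near $n^{1/3}$. The proof therefore controls the estimation error separately in each range of request counts, and then determines which ranges can affect the cache.

Several ingredients are borrowed. The estimator is a smoothed form of the Good--Turing formula \cite{Good}; see \cite{AJOS} for an earlier smoothing. Passing through a coordinatewise rule follows \cite{GR,HNSW}, and we carry out that step with the blanket decomposition from shuffle privacy \cite{BBGN}. The lower bound uses Assouad's method \cite{Tsy} and the idea, as in \cite{OS}, of spacing probabilities so that the benchmark can recognize the symbols.

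Section~\ref{sec:model} sets up the model, Section~\ref{sec:learn} states the results, and Section~\ref{sec:conc} discusses their limits. The proofs are in the appendices.

\section{System Model and Communications Protocol}\label{sec:model}
The network is that of \cite{BN}. Users and SBSs form independent Poisson point processes with densities $\lambda_u$ and $\lambda_s$. Each SBS fills its $M\ge1$ slots by independent draws from a distribution $\Pi=(\pi_1,\dots,\pi_N)$ on the files. A request is offloaded if some SBS within distance $\gamma$ holds the file. Put
\[
\mu\triangleq\lambda_s\pi\gamma^2,\qquad K\triangleq\mu M .
\]
\emph{We assume throughout that $\mu\ge1$.} The unit of loss is the time taken to send one file from the BS. For a popularity profile $\cP=(p_i)$, the offloading loss is
\begin{equation}\label{eq:loss}
\T(\Pi,\cP)=\sum_{i=1}^Np_i\,g(\pi_i),\qquad g(t)\triangleq\exp\{-\mu[1-(1-t)^M]\}.
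\end{equation}
This expression is derived in \cite[Appendix~A]{BN} and stated in \cite[Theorem~1]{BNP}; its exponent is misprinted in \cite[Theorem~1]{BN}. Let $\T^*(\cP)=\min_\Pi\T(\Pi,\cP)$. We also use \eqref{eq:loss} with any nonnegative vector $\beta$ in place of $\cP$. The function $g$ is convex, and $\Pi^\beta$ denotes the minimizer of $\T(\cdot,\beta)$ of least Euclidean norm.

The BS holds $n$ independent requests drawn from $\cP$ and, independently, $m\ge0$ independent samples from a source profile $\cQ=(q_i)$. Let $X_i$ and $S_i$ be the numbers of occurrences of file $i$ in the two samples, and let $W_i=(X_i,S_i)$. These counts are sufficient statistics.

\begin{defn}
A \emph{rule} is a possibly randomized map from $(W_1,\dots,W_N)$ to a strategy $\Pi$. It may depend on $N$, $\mu$ and $M$. It is \emph{label-invariant} if permuting its input permutes its output in the same way, in distribution. The \emph{benchmark} $\T^\circ_{n,m}(\cP,\cQ)$ is the infimum of $\E\,\T(\Pi,\cP)$ over label-invariant rules.
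\end{defn}

This infimum is taken separately for each pair $(\cP,\cQ)$. Without label invariance it would equal $\T^*(\cP)$, since a rule could ignore the data and output the answer. The price of not knowing the pair is
\begin{equation}\label{eq:regret}
\cR(n,m)\triangleq\sup_N\ \inf_{\text{rules}}\ \sup_{\cP,\cQ}\ \big[\E\,\T(\Pi,\cP)-\T^\circ_{n,m}(\cP,\cQ)\big].
\end{equation}
It is nonnegative, because applying a rule to randomly relabeled files makes it label-invariant.

We write $\Gamma=n+m+2$ and $\ell=100+\lceil\log\Gamma\rceil$. The letters $c$ and $C$ denote positive universal constants, and $L$ denotes a quantity of the form $C\ell^C$. All three may change from one occurrence to the next.

\section{Learning Complexity}\label{sec:learn}
For $n\ge1$, define $\rho=\min\{\rho_1,\rho_2,\rho_3\}$, where
\[
\rho_1=\Big(\frac Kn\Big)^{2/3},\qquad
\rho_2=\Big(\frac K{n^2}\Big)^{2/5}+\Big(\frac{K^2m}{n^5}\Big)^{1/6},\qquad
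\rho_3=\frac1{\sqrt{Kn}}+\Big(\frac m{Kn^2}\Big)^{1/3}.
\]

\subsection{A lower bound for every rule}
\begin{thm}\label{thm:lower}
Let $\bar\rho=\min\{1,\rho/\ell^2\}$, and suppose that $n\bar\rho\ge C$. There are a library size $N\le17\max\{K,n\}$, a source profile $\cQ$ and a finite family of target profiles $\cP^\omega$ with the following properties.
\begin{enumerate}[(a)]
\item For every $\omega$, $\T^\circ_{n,m}(\cP^\omega,\cQ)\le\T^*(\cP^\omega)+1/n$.
\item For every rule that uses at most $20n$ target requests, even one that is given $\cQ$ and the family, the average over $\omega$ of $\E\,\T(\Pi,\cP^\omega)-\T^*(\cP^\omega)$ is at least $c\bar\rho$.
\end{enumerate}
\end{thm}
\emph{Proof:} See Appendix~\ref{app:lower}. $\blacksquare$

\subsection{Transfer learning that attains the bound}\label{sec:rule}
The rule below uses the source counts to decide which files resemble each other. It then uses the target counts to estimate how popular such files are.

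Partition the nonnegative integers into intervals $J$, and write $x_J=\min J$. The integers below $\ell^{10}$ are \emph{singletons}. From $\ell^{10}$ onward, use consecutive \emph{long} intervals with $|J|=\lfloor\sqrt{x_J}/\ell^2\rfloor\ge\ell^3$. A \emph{block} is a product $\cB=J\times J'$ of two intervals. A number $a\ge0$ is \emph{near} $J$ if $|\sqrt a-\sqrt{x_J}|\le2\ell$. Let $\phi_a(y)=e^{-a}a^y/y!$.

For a singleton $J=\{x\}$, set
\[
\kappa_x(y)=\mathbf 1\{y=x\},\qquad\kappa'_x(y)=(x+1)\mathbf 1\{y=x+1\},\qquad\chi_x(t)=t .
\]
For a long interval $J$, let $f_0,\dots,f_\ell$ be the polynomials of degrees $0,\dots,\ell$ that are orthonormal under the uniform law on $J$. Let $Z(x,y)=\sum_jf_j(x)f_j(y)$. For $x,y\in J$, set
\[
\kappa_x(y)=Z(x,y)\frac{\phi_x(x)}{\phi_x(y)},\qquad
\kappa'_x(y)=\sqrt x\,[Z(x+1,y)-Z(x,y)]\frac{\phi_x(x)}{\phi_x(y)},\qquad
\chi_x(t)=x+t\sqrt x,
\]
and let both kernels vanish for $y\notin J$.

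Suppose that an observed pair $w=(x,s)$ lies in a block $J\times J'$ that contains the count pairs of $k$ files. The BS computes
\[
\hat V_0=\sum_i\kappa_x(X_i)\kappa_s(S_i),\qquad\hat V_1=\sum_i\kappa'_x(X_i)\kappa_s(S_i).
\]
Let $\beta(w)$ be $\chi_x(\hat V_1/\max\{\hat V_0,k/8\})$, clipped to the interval of numbers near $J$. The estimate of $np_i$ is $\beta_i=\beta(W_i)$. The strategy is chosen as follows.
\begin{enumerate}[(1)]
\item If $K\le n$, use $\Pi^\beta$.
\item If $K>n$, first reserve space for the files that are frequent in the source. Put
\[
v=1+(mn/K)^{1/3},\qquad\cH=\{i:S_i>v^2\},\qquad t_*=2\ell^2/K,\qquad\eta=t_*|\cH| .
\]
Let $\beta'$ be $\beta$ with its entries in $\cH$ set to zero. Use $(1-\eta)\Pi^{\beta'}+t_*\mathbf 1_{\cH}$ if $\eta\le1$, and the uniform strategy otherwise.
\end{enumerate}

\begin{thm}\label{thm:upper}
For all $n\ge1$, $m\ge0$, $N$, $\cP$ and $\cQ$, this rule satisfies
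\[
\E\,\T(\Pi,\cP)\le\T^\circ_{n,m}(\cP,\cQ)+C\ell^C(\rho+1/n).
\]
\end{thm}
\emph{Proof:} See Appendix~\ref{app:upper}. $\blacksquare$

Together, the two theorems give
\[
c\min\{1,\rho/\ell^2\}-C/n\ \le\ \cR(n,m)\ \le\ \min\{1,\,C\ell^C(\rho+1/n)\}.
\]

\subsection{The waiting time}
As in \cite{BN}, each user within distance $R$ of the BS issues requests as a Poisson process of rate $\lambda_r$. Let $\Lambda=\lambda_u\pi R^2$ be the mean number of these users. Define $\cR_\tau$ as in \eqref{eq:regret}, with both terms averaged over the random number of requests in $[0,\tau]$. Let
\[
\tau^*(\epsilon)=\inf\{\tau_0:\ \cR_\tau\le\epsilon\text{ for all }\tau\ge\tau_0\}.
\]

\begin{thm}\label{thm:time}
Let $0<\epsilon\le c$ and $\Lambda\ge C\log(1/\epsilon)$. Put $\cL=C\log^C((m+2)/\epsilon)$ and
\[
n_\epsilon=\min\Big\{\frac K{\epsilon^{3/2}},\quad\frac{K^{1/2}}{\epsilon^{5/4}}+\frac{K^{2/5}m^{1/5}}{\epsilon^{6/5}},\quad\frac1{K\epsilon^2}+\frac{(m/K)^{1/2}}{\epsilon^{3/2}}\Big\}.
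\]
Then
\[
\frac{n_\epsilon}{\cL}-\frac1\epsilon\ \le\ \Lambda\lambda_r\tau^*(\epsilon)\ \le\ \cL\Big(n_\epsilon+\frac1\epsilon\Big),
\]
and the rule of Section~\ref{sec:rule} achieves the upper bound.
\end{thm}
\emph{Proof:} See Appendix~\ref{app:time}. $\blacksquare$

The theorem has the following consequences.
\begin{enumerate}[(1)]
\item Once $\tau$ exceeds the upper bound, knowing the distance between $\cP$ and $\cQ$ is worth at most $\epsilon$. The same holds for any other information about the pair that does not refer to file labels.
\item The quantity $n_\epsilon$ increases with $m$ because a larger source sample strengthens the benchmark. The source then separates the files into more classes, and the popularity of each class has to be learned locally.
\item Over all $K\ge1$, the largest value of $n_\epsilon$ is of order $\epsilon^{-3/2}+m^{1/3}\epsilon^{-4/3}$. This order is reached at $K=\max\{\epsilon^{-1/2},(m/\epsilon)^{1/3}\}$, so caches of intermediate size are the hardest case.
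\end{enumerate}

Finally, we compare with the rules of \cite{BN,BNP}. Call a rule \emph{monotone} if, among the files with $X_i=0$, the probability $\pi_i$ is a nondecreasing or a nonincreasing function of $S_i$. The function may depend on the data. This class contains $\Pi^{uX+u'S}$ for all weights $u,u'\ge0$, however they are chosen.

\begin{prop}\label{prop:ex}
Let $K\ge C$ and $m=\lceil K\log^3K\rceil$. There is a pair $(\cP,\cQ)$ such that, for all $1\le n\le K/25$, every monotone rule has expected loss at least $\T^*(\cP)+0.03$. For the same pair and the same $n$, the rule of Section~\ref{sec:rule} has expected loss at most $\T^*(\cP)+Cn^{-2/3}\log^CK$.
\end{prop}
\emph{Proof:} See Appendix~\ref{app:ex}. $\blacksquare$

\section{Concluding Remarks}\label{sec:conc}
For random caching with $\mu\ge1$, a source domain can be used almost as well as any label-invariant rule could use it, with no assumption on its relation to local demand. Theorems~\ref{thm:lower}--\ref{thm:time} give the cost of doing so, up to logarithmic factors and the stated additive terms. The following questions remain.
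\begin{enumerate}[(1)]
\item The power of the logarithm in Theorem~\ref{thm:upper} is large. The results identify exponents, and a practical rule would need much better constants.
\item The lower bound uses one library size for each $(n,m,K)$. The rate for a prescribed $N$ may be smaller.
\item Sparse deployments with $\mu<1$, and guarantees that hold with high probability, are not treated.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BBD} E.~Ba\c{s}tu\u{g}, M.~Bennis, and M.~Debbah, ``A transfer learning approach for cache-enabled wireless networks,'' arXiv:1503.05448, 2015.
\bibitem{BN} B.~N. Bharath and K.~G. Nagananda, ``Caching with unknown popularity profiles in small cell networks,'' arXiv:1504.03632, 2015.
\bibitem{BNP} B.~N. Bharath, K.~G. Nagananda, and H.~V. Poor, ``A learning-based approach to caching in heterogenous small cell networks,'' \emph{IEEE Trans. Commun.}, 2016, arXiv:1508.03517.
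\bibitem{BNGP} B.~N. Bharath, K.~G. Nagananda, D.~G\"und\"uz, and H.~V. Poor, ``Caching with time-varying popularity profiles: A learning-theoretic perspective,'' arXiv:1805.06571, 2018.
\bibitem{PDVI} G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis, ``Learning to cache with no regrets,'' arXiv:1904.09849, 2019.
\bibitem{BBS} R.~Bhattacharjee, S.~Banerjee, and A.~Sinha, ``Fundamental limits of online network-caching,'' arXiv:2003.14085, 2020.
\bibitem{Rob} H.~Robbins, ``Asymptotically subminimax solutions of compound statistical decision problems,'' in \emph{Proc. 2nd Berkeley Symp. Math. Statist. Probab.}, 1951.
\bibitem{GR} E.~Greenshtein and Y.~Ritov, ``Asymptotic efficiency of simple decisions for the compound decision problem,'' in \emph{Optimality: The Third Erich L. Lehmann Symposium}, 2009.
\bibitem{OS} A.~Orlitsky and A.~T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Proc. NIPS}, 2015.
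\bibitem{HNSW} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu, ``Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation,'' arXiv:2509.07355, 2025.
\bibitem{LH} Y.~Liang and Y.~Han, ``Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions,'' arXiv:2509.12584, 2025.
\bibitem{ADJOPS} J.~Acharya, H.~Das, A.~Jafarpour, A.~Orlitsky, S.~Pan, and A.~T. Suresh, ``Competitive classification and closeness testing,'' in \emph{Proc. COLT}, 2012.
\bibitem{AJOS} J.~Acharya, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh, ``Optimal probability estimation with applications to prediction and classification,'' in \emph{Proc. COLT}, 2013.
\bibitem{BT} H.~Balasundaram and A.~Thangaraj, ``Distribution estimation with side information,'' arXiv:2601.08535, 2026.
\bibitem{Good} I.~J. Good, ``The population frequencies of species and the estimation of population parameters,'' \emph{Biometrika}, vol.~40, 1953.
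\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendices

\section{Preliminary Estimates}\label{app:prelim}
Let $G=g-e^{-\mu}$ if $M\ge2$, and $G=g$ if $M=1$. Replacing $g$ by $G$ changes $\T(\Pi,\beta)$ by a term that does not depend on $\Pi$.

\begin{lem}\label{lem:g}
(a) The function $g$ is convex and decreasing, and $K(1-2Kt)\le|g'(t)|\le K$. On $[0,1/(4K)]$ we have $K^2/4\le g''\le2K^2$, and the derivative of $\log(1/|g'|)$ lies in $[K/4,4K]$.

(b) The function $\sqrt G$ is convex, and $|g'(t)|\ge KG(t)/(2\ell)$ whenever $G(t)\ge1/\Gamma$.
\end{lem}

\emph{Proof:} We have $|g'(t)|=K(1-t)^{M-1}g(t)$. Each of the last two factors lies between $\max\{0,1-Kt\}$ and $1$, since $M\le K$. Write $g=e^{-h}$, where $h$ is concave. Then $g''=(h'^2-h'')g$ lies between $g'^2$ and $K^2+\mu M(M-1)\le2K^2$. This proves (a).

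Part (b) is immediate for $M=1$, where $G=e^{-Kt}$. For $M\ge2$, put $y=\mu(1-t)^M$, so that $G=e^{-\mu}(e^y-1)$. Then $\sqrt G$ is the Euclidean norm of the nonnegative convex functions $(e^{-\mu}\mu^j/j!)^{1/2}(1-t)^{jM/2}$, $j\ge1$, and is therefore convex. Since $G\le g\min\{1,y\}$, we have $|g'|\ge Myg\ge M\max\{1,y\}G$. If $G\ge1/\Gamma$, then $e^{y-\mu}\ge e^{-\ell}$, so $\mu\le y+\ell\le2\ell\max\{1,y\}$. $\blacksquare$

Put $a_i=np_i$ and $b_i=mq_i$. In the \emph{Poisson model}, all the $X_i$ and $S_i$ are independent Poisson variables with means $a_i$ and $b_i$. Conditioning on $\sum X_i=n$ and $\sum S_i=m$ gives the true model. This event has probability at least $1/(e^2\Gamma)$, by Stirling's formula. Define
\[
\cE=\big\{|\sqrt{X_i}-\sqrt{a_i}|\le\ell\text{ and }|\sqrt{S_i}-\sqrt{b_i}|\le\ell\text{ for all }i\big\}.
\]
A Poisson variable $X$ with mean $a$ satisfies $\Pr\{|\sqrt X-\sqrt a|>\ell\}\le2ae^{-\ell^2}$. For $a\ge1$, this follows from the Chernoff bound and $y\log(y/a)-y+a\ge(\sqrt y-\sqrt a)^2$. For $a<1$, it follows from $\Pr\{X\ge\ell^2\}\le a/(\ell^2)!$. Hence, in both models and for every $N$,
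\begin{equation}\label{eq:tail}
\Pr(\cE^c)\le2e^2\Gamma^2e^{-\ell^2}\le1/(10\Gamma).
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We arrange the files in a grid of about $n\bar\rho$ groups that can be told apart from their counts. Each group then costs an uninformed rule a loss of order $1/n$.

\emph{Size of the grid.} Put
\[
D=n\bar\rho,\qquad N=\lceil16\max\{K,D\}\rceil,\qquad\xi=K\sqrt n/N^{3/2},\qquad r=\lceil\xi^{-2}\rceil .
\]
We claim that
\begin{equation}\label{eq:feas}
rD\le CN,\qquad\ell^2D\le C\xi\,(1+\sqrt{m/D}).
\end{equation}
The first inequality is clear if $r=1$. Otherwise $r\le2N^3/(K^2n)$, and $DN^2\le CK^2n$ because $D\le n$ and $D\le n\rho_1=K^{2/3}n^{1/3}$.

For the second, let $D_0=n\rho\ge\ell^2D$. Bounding each of $\rho_2$ and $\rho_3$ by twice its larger term gives
\[
D_0\le8K\sqrt n\,D_0^{-3/2}(1+\sqrt{m/D_0}),\qquad D_0\le3\sqrt{n/K}\,(1+\sqrt{m/D_0}).
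\]
Replace $D_0$ by $D$ on the right, and use $\xi\ge c\min\{K\sqrt nD^{-3/2},\sqrt{n/K}\}$.

Now let
\[
\bar d_1=\max\{1,\xi/(300\ell)\},\qquad\bar d_2=\max\{1,\sqrt{m/(rD)}/(3\ell)\}.
\]
Note that $\max\{1,\xi\}/\sqrt r\ge\xi/\sqrt2$. By \eqref{eq:feas}, there is therefore a universal $c_0\in(0,1]$ with $\bar d_1\bar d_2\ge c_0D$ and $c_0rD\le N$. The hypothesis of the theorem lets us assume $c_0D\ge12$. With $y=\min\{\bar d_1,c_0D\}$, take $d_1=\lfloor y\rfloor$ and $d_2=\lfloor c_0D/y\rfloor$. Then $d_1\le\bar d_1$, $d_2\le\bar d_2$, and $d=d_1d_2$ lies in $[c_0D/4,c_0D]$.

\emph{The profiles.} Index the groups by $(j,j')$, with $0\le j<d_1$ and $0\le j'<d_2$. Each group has $r$ files, except $(0,0)$, which takes all the remaining files. If $d_2\ge2$, let $q_i$ be proportional to $j'^2$ on group $(j,j')$. Otherwise let $\cQ$ be uniform. Put
\[
\Delta=\frac1{4Nd_1},\qquad\delta=\frac1{200N\xi\sqrt r}=\frac1{200K}\sqrt{\frac N{rn}},
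\]
so that $\delta\le1/(200N)$. Give each file of group $(j,j')$ the caching probability $t_0+j\Delta$, where $t_0\in[3/(4N),1/N]$ makes the total equal to one.

From the groups other than $(0,0)$, form $\lfloor(d-1)/2\rfloor\ge d/4$ disjoint pairs. Let $\omega$ assign a sign $\omega_e$ to each pair $e$. Add $\omega_e\delta$ to the probabilities in the first group of the pair, and subtract it from those in the second. The resulting strategy $\Pi^\omega$ has entries in $[1/(2N),3/(2N)]\subset(0,1/(8K)]$. Define $\cP^\omega$ by
\[
p_i^\omega\ \propto\ 1/|g'(\pi_i^\omega)| .
\]
By Lemma~\ref{lem:g}, $1/(2N)\le p^\omega_i\le2/N$. Since $p_i^\omega g'(\pi_i^\omega)$ does not depend on $i$, every strategy $\Pi$ satisfies
\begin{align}
\T(\Pi,\cP^\omega)-\T(\Pi^\omega,\cP^\omega)&=\sum_ip_i^\omega\big[g(\pi_i)-g(\pi_i^\omega)-g'(\pi_i^\omega)(\pi_i-\pi_i^\omega)\big]\nonumber\\
&\ge\frac{K^2\delta^2}{16N}\,\#\{i:|\pi_i-\pi_i^\omega|\ge\delta\}.\label{eq:breg}
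\end{align}
The inequality uses convexity and $g''\ge K^2/4$ within distance $\delta$ of $\pi_i^\omega$. In particular, $\Pi^\omega$ is optimal for $\cP^\omega$.

\emph{Part (a).} If $d_2\ge2$, then $\sqrt{b_i}=\zeta j'$ on group $(j,j')$, where $\zeta^2\ge m/(rd\,d_2^2)\ge9\ell^2$.

If $d_1\ge2$, then $d_1\le\xi/(300\ell)$, so $\delta\le\Delta/4$. Files with different $j$ then have caching probabilities at least $\Delta/2$ apart. By Lemma~\ref{lem:g}, their values of $\log a_i$ differ by at least $K\Delta/8$. Their values of $\sqrt{a_i}$ therefore differ by at least
\[
\sqrt{\frac n{2N}}\,\frac{K\Delta}{16}\ge\frac{\xi}{91d_1}\ge3\ell .
\]
Thus the points $(\sqrt a,\sqrt b)$ of distinct groups are at sup-norm distance at least $3\ell$.

Consider the rule that assigns each file to the group whose point is within $\ell$ of $(\sqrt{X_i},\sqrt{S_i})$, and gives it that group's caching probability. If this does not define a distribution, the rule uses the uniform one. It is label-invariant and outputs $\Pi^\omega$ on $\cE$. Part (a) follows from \eqref{eq:tail}.

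\emph{Part (b).} Let $\omega$ and $\omega'$ differ in one pair. Then $p^{\omega'}_i\propto p_i^\omega e^{f(i)}$, where $|f|\le8K\delta\le1$ and $f$ vanishes outside $2r$ files. With expectations taken under $\cP^\omega$,
\[
\mathrm{KL}(\cP^\omega\|\cP^{\omega'})=\log\E e^f-\E f\le\E f^2\le\frac{256rK^2\delta^2}N\le\frac1{100n}.
\]
By Pinsker's inequality, the laws of $20n$ requests are within $1/2$ in total variation. The source sample has the same law in both cases.

For a file $i$ in the pair, the events $|\pi_i-\pi_i^\omega|<\delta$ and $|\pi_i-\pi_i^{\omega'}|<\delta$ are disjoint. So the average over $\omega$ of $\Pr\{|\pi_i-\pi_i^\omega|\ge\delta\}$ is at least $1/4$. At least $rd/2$ files belong to pairs. By \eqref{eq:breg}, the average excess loss is at least $rdK^2\delta^2/(128N)\ge cd/n\ge c\bar\rho$. $\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\emph{The benchmark.} Let $H(w)=\#\{i:W_i=w\}$. For $H(w)\ge1$, define
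\[
\alpha(w)=\frac1{H(w)}\,\E\Big[\sum_{i:W_i=w}a_i\ \Big|\ H\Big],\qquad\alpha_i=\alpha(W_i).
\]
Then $\sum_i\alpha_i=n$. For a label-invariant rule, $\E[g(\pi_i)\mid W]=\Psi(W_i,H)$ for some function $\Psi$ that does not depend on $i$. Conditioning on $H$ gives
\[
n\,\E\,\T(\Pi,\cP)=\E\sum_w\Psi(w,H)H(w)\alpha(w)=\E\,\T(\Pi,\alpha).
\]
Our rule is label-invariant, so its excess over the benchmark is at most
\begin{equation}\label{eq:red}
\frac1n\,\E\big[\T(\Pi,\alpha)-\T(\Pi^\alpha,\alpha)\big].
\end{equation}

Call $(\lfloor\sqrt{X_i}\rfloor,\lfloor\sqrt{S_i}\rfloor)$ the \emph{bin} of file $i$, and put $e_i=|\sqrt{\alpha_i}-\sqrt{\beta_i}|$. The next lemma is proved in Appendix~\ref{app:est}.

\begin{lem}\label{lem:est}
With probability at least $1-C/\Gamma$, the following hold.
\begin{enumerate}[(i)]
\item In every bin, the sum of $e_i^2$ over its files is at most $L$.
\item For every $i$, both $\sqrt{\alpha_i}$ and $\sqrt{\beta_i}$ are within $3\ell$ of $\sqrt{X_i}$.
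\item $\sum_i\beta_i\le Ln$.
\end{enumerate}
\end{lem}

The bracket in \eqref{eq:red} never exceeds $n$. It is therefore enough to bound it by $L(n\rho+1)$ when (i)--(iii) hold. The rest of this appendix is deterministic.

\emph{Stability of the optimum.} Put $z_i=\sqrt{G(\pi_i^\alpha)}$, $z_i'=\sqrt{G(\pi_i^\beta)}$, $\sigma_i=\max\{z_i^2,z_i'^2\}\le1$, and
\[
E=\sum_i(\alpha_i-\beta_i)(z_i'^2-z_i^2)=\big[\T(\Pi^\beta,\alpha)-\T(\Pi^\alpha,\alpha)\big]+\big[\T(\Pi^\alpha,\beta)-\T(\Pi^\beta,\beta)\big].
\]
Both brackets are nonnegative. Since $\sqrt G$ is convex, the value of $G$ at $(\pi_i^\alpha+\pi_i^\beta)/2$ is at most $(z_i^2+z_i'^2)/2-(z_i-z_i')^2/4$. Comparing each minimizer with this midpoint strategy gives $\sum_i(\alpha_i+\beta_i)(z_i-z_i')^2\le2E$. By Cauchy--Schwarz, every set $I$ of files satisfies
\begin{equation}\label{eq:cs}
\sum_{i\in I}|\alpha_i-\beta_i|\,|z_i'^2-z_i^2|\le4\Big(E\sum_{i\in I}e_i^2\sigma_i\Big)^{1/2}.
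\end{equation}
Only the files in the union $A$ of the supports of $\Pi^\alpha$ and $\Pi^\beta$ contribute to $E$. Hence
\begin{equation}\label{eq:stab}
E\le16\sum_{i\in A}e_i^2\sigma_i .
\end{equation}

\emph{Optimality conditions.} Define $u\ge0$ by $Ku^2=\max_i\alpha_i|g'(\pi^\alpha_i)|$. The maximum is attained at every $i$ with $\pi_i^\alpha>0$. For these $i$, Lemma~\ref{lem:g}(a) gives $\alpha_i(1-2K\pi^\alpha_i)\le u^2\le\alpha_i$, so
\begin{equation}\label{eq:kkt}
0\le\sqrt{\alpha_i}-u\le\sqrt{\alpha_i}\,\min\{1,2K\pi_i^\alpha\}.
\end{equation}
Convexity gives $t|g'(t)|\le g(0)-g(t)\le1$, and thus $Ku^2=\sum_i\alpha_i\pi_i^\alpha|g'(\pi_i^\alpha)|\le n$. By Lemma~\ref{lem:g}(b), $z_i^2\le1/\Gamma+2\ell n/(K\alpha_i)$.

The same statements hold for $\beta$, with its own $u$ and, by (iii), with $Ln$ in place of $n$. By (ii), $\alpha_i$ and $\beta_i$ are at least $X_i/4$ when $X_i\ge36\ell^2$. Since also $\sigma_i\le1$, we obtain
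\begin{equation}\label{eq:weight}
\sigma_i\le\frac1\Gamma+\frac{L\theta^2}{\theta^2+X_i},\qquad\theta=\max\{1,\sqrt{n/K}\}.
\end{equation}

\emph{The case $K\le n$.} Here the bracket in \eqref{eq:red} is at most $E$. We bound $E$ in three ways.

First, let $y=(n/K)^{1/3}\ge1$. Files with $X_i\le y^2$ have $|\alpha_i-\beta_i|\le Ly$ by (ii), and $\sum_i|z_i'^2-z_i^2|\le2K$ because $|g'|\le K$. There are at most $n/y^2$ other files, and we apply \eqref{eq:cs} to them. This gives $E\le LyK+L\sqrt{En/y^2}$, and hence
\begin{equation}\label{eq:b1}
E\le LK^{2/3}n^{1/3}=Ln\rho_1 .
\end{equation}

Second, suppose that the support of $\Pi^\alpha$ meets $D$ bins, and choose one of its files from each. At least $D/4$ of the chosen files satisfy all of $X_i\le4n/D$, $S_i\le4m/D$ and $\pi_i^\alpha\le4/D$. By \eqref{eq:kkt} and (ii), their values of $\sqrt{X_i}$ lie in an interval of length $9\ell+16K\sqrt nD^{-3/2}$. Their bins are distinct, so
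\[
D\le L\,(1+K\sqrt n\,D^{-3/2})(1+\sqrt{m/D}).
\]
Considering the largest of the four terms of this product yields
\[
D\le L\big(1+m^{1/3}+K^{2/5}n^{1/5}+K^{1/3}(mn)^{1/6}\big)\le L(m^{1/3}+n\rho_2).
\]
The same bound holds for $\Pi^\beta$, so \eqref{eq:stab} and (i) give $E\le L(m^{1/3}+n\rho_2)$. Moreover,
\[
\min\{m^{1/3},n\rho_1\}\le(m^{1/3}n\rho_1)^{1/2}=K^{1/3}(mn)^{1/6}\le n\rho_2 .
\]
Together with \eqref{eq:b1}, this proves $E\le Ln\rho_2$.

Third, for $j\ge0$ let $D_j$ be the number of occupied bins whose first coordinate is at most $2^j\theta$. If $D_j>0$, at least half of them contain a file with $S_i\le2m/D_j$. Thus $D_j\le2(1+2^j\theta)(1+\sqrt{2m/D_j})$, which gives
\[
D_j\le C2^j(\theta+\theta^{2/3}m^{1/3})=C2^jn\rho_3 .
\]
At most $\Gamma$ bins are occupied in all. By \eqref{eq:stab}, \eqref{eq:weight} and (i),
\begin{equation}\label{eq:dyadic}
E\le L\Big(1+\sum_{j\ge0}4^{-j}D_j\Big).
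\end{equation}
Hence $E\le L(1+n\rho_3)$, which completes this case.

\emph{The case $K>n$.} Since $|\cH|\le m/v^2$, we have $\eta n\le2\ell^2v$. If $\eta>1$, the bracket in \eqref{eq:red} is at most $n\le Lv$.

Suppose that $\eta\le1$. Let $\alpha'$ be $\alpha$ with its entries in $\cH$ set to zero, and let $E'$ be the quantity $E$ for the pair $(\alpha',\beta')$. For $i\in\cH$, Lemma~\ref{lem:g}(b) gives $G(\pi_i)\le\max\{1/\Gamma,e^{-Kt_*/(2\ell)}\}=1/\Gamma$. For the other files, convexity gives $G(\pi_i)\le G(\pi_i^{\beta'})+\eta$. As $\alpha'\le\alpha$ and $G\ge0$, it follows that
\[
\T(\Pi,\alpha)-\T(\Pi^\alpha,\alpha)\le E'+\eta n+1 .
\]
Files in $\cH$ contribute nothing to $E'$. The others satisfy \eqref{eq:weight} with $\theta=1$, by the same proof, and for them $D_j\le(1+2^j)(1+v)$. The argument for \eqref{eq:dyadic} gives $E'\le Lv$.

In both situations, the bracket is at most $Ln\min\{1,y\}+L$, where now $y=(v-1)/n$. Finally, $K>n$ implies $\rho_1>1$, $\rho_2\ge\sqrt y$ and $\rho_3\ge y$. Hence $\min\{1,y\}\le\rho$. $\blacksquare$

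\section{Proof of Lemma \ref{lem:est}}\label{app:est}
Call a probability \emph{negligible} if it is at most $Ce^{-c\ell^2}$. Since $\Gamma\le e^\ell$, it remains negligible after multiplication by a fixed power of $\Gamma$. The sample sizes are functions of $H$, so $\alpha(w)$ is the same function of $H$ in the Poisson model as in the true model. We may therefore work in the Poisson model and condition at the end.

Fix $w=(x,s)$ with $x\le n$ and $s\le m$; a union bound will cover all such pairs. Let $\cB=J\times J'$ be its block, let $I=\{i:W_i\in\cB\}$, and let $k=|I|$. The main task is to show that, except with negligible probability,
\begin{equation}\label{eq:goal}
|\sqrt{\alpha(w)}-\sqrt{\beta(w)}|\le L/\sqrt k\qquad\text{whenever }H(w)\ge1 .
\end{equation}

\emph{Step 1: the kernels.} Suppose that $J$ is long and $a$ is near $J$. For $y\in J$ we have $|\sqrt a-\sqrt y|\le2.01\ell$ and $\sqrt y\ge\ell^5$. Therefore
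\begin{equation}\label{eq:flat}
|J|\,|\log(a/y)|\le5/\ell,\qquad|a-y|\le5\ell\sqrt y .
\end{equation}
As $\phi_a(y)/\phi_a(y-1)=a/y$, the function $\phi_a$ varies over $J$ by a factor of at most $e^{5/\ell}$. This applies in particular to $a=x$.

Let $\bar J$ be the real interval $[x_J,x_J+|J|]$. Markov's inequality for polynomials states that $\max_{\bar J}|f'|\le2\ell^2|J|^{-1}\max_{\bar J}|f|$ if $f$ has degree at most $\ell$. So $|f|$ is at least half its maximum at $|J|/(8\ell^2)$ or more points of $J$, and
\[
\max_{\bar J}f^2\le\frac{32\ell^2}{|J|}\sum_{y\in J}f(y)^2 .
\]
For $x'\in\bar J$, the polynomial $Z(x',\cdot)$ has mean square $Z(x',x')$ on $J$. It follows that $|Z|\le32\ell^2$ on $\bar J^2$. A second use of Markov's inequality gives $|Z(x+1,y)-Z(x,y)|\le64\ell^4/|J|$. Hence $|\kappa_x|,|\kappa'_x|\le L$, and these bounds also hold for singletons.

Next, $\phi_a(y)\phi_x(x)/\phi_x(y)=\phi_a(x)(a/x)^{y-x}$. By \eqref{eq:flat}, on $\bar J$ the function $y\mapsto(a/x)^{y-x}$ is within $(5/\ell)^\ell\le\Gamma^{-2}$ of its Taylor polynomial of degree $\ell$ at $x$. The kernel $Z$ reproduces polynomials of that degree. So, for a Poisson variable $X$ with mean $a$,
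\begin{equation}\label{eq:bias}
\E\kappa_x(X)=|J|\phi_a(x)\,[1+O(L/\Gamma)],\qquad\E\kappa_x'(X)=|J|\phi_a(x)\,[\chi_x^{-1}(a)+O(L/\Gamma)].
\end{equation}
For a singleton, these identities hold with no error term. The same statements apply to $J'$ and $\kappa_s$.

\emph{Step 2: the estimator.} Let $\cN$ be the set of files for which $a_i$ is near $J$, $b_i$ is near $J'$, and $\Pr\{W_i\in\cB\}>0$. On $\cE$, almost surely $I\subseteq\cN$ and only files in $\cN$ contribute to $\hat V_0$ and $\hat V_1$. If $|\cB|>1$, every such file has $a_i+b_i\ge1$, so $|\cN|\le\Gamma$. For $i\in\cN$, let $F_i$ be the law of $W_i$ given $W_i\in\cB$. By Step 1,
\begin{equation}\label{eq:unif}
1/2\le|\cB|F_i\le2\quad\text{on }\cB .
\end{equation}
Put $\psi_i=|\cB|\Pr\{W_i=w\}$ and $t_i=\chi_x^{-1}(a_i)$. Then $\psi_i/2\le\Pr\{W_i\in\cB\}\le2\psi_i$ and $|t_i|\le L$. Define
\[
V_0=\sum_{i\in\cN}\psi_i,\qquad V_1=\sum_{i\in\cN}\psi_it_i .
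\]
Let $V=V_0$ if $J$ is long, and $V=V_1$ if $J$ is a singleton. Call a pair $(U_0,U_1)$ \emph{accurate} if
\[
|U_0-V_0|\le L\sqrt{V_0+1},\qquad|U_1-V_1|\le L\sqrt{V+1}.
\]

Restrict the sums $\hat V_0$ and $\hat V_1$ to $\cN$. Their terms are independent and bounded by $L$. By \eqref{eq:bias}, their means are within $L$ of $V_0$ and $V_1$; the bias is zero if $|\cB|=1$, and otherwise we use $|\cN|\le\Gamma$. Their variances are at most $LV_0$ and $LV$. For a singleton $J$, the last bound uses $\Pr\{X_i=x+1,\,S_i\in J'\}\le2\psi_it_i$.

By Bernstein's inequality, $(\hat V_0,\hat V_1)$ is accurate except with negligible probability. In the same way, $k$ is within $L\sqrt{V_0+1}$ of a number in $[V_0/2,2V_0]$, and the pair
\[
\tilde V_0=\sum_{i\in I\cap\cN}|\cB|F_i(w),\qquad\tilde V_1=\sum_{i\in I\cap\cN}|\cB|F_i(w)t_i,
\]
whose means are exactly $V_0$ and $V_1$, is accurate.

\emph{Step 3: the benchmark given the blocks.} Let $\cA$ record the block of every file. Define $\tilde\alpha(w)$ like $\alpha(w)$, but conditioning on $(H,\cA)$. Fix $\cA$ with $I\subseteq\cN$. The $W_i$ are then independent, with laws $F_i$ for $i\in I$.

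Let $\nu_i$ be the law of the histogram of the files in $I\setminus\{i\}$. When $H(w)\ge1$, let $h^*$ be the restriction of $H$ to $\cB$ with one occurrence of $w$ removed. Bayes' formula gives
\begin{equation}\label{eq:bayes}
\tilde\alpha(w)=\frac{\sum_{i\in I}a_iF_i(w)\nu_i(h^*)}{\sum_{i\in I}F_i(w)\nu_i(h^*)} .
\end{equation}
We claim that, except with negligible probability, $H(w)\ge1$ implies
\begin{equation}\label{eq:ratio}
|\nu_i(h^*)/\nu_j(h^*)-1|\le C\ell/\sqrt k\qquad\text{for all }i,j\in I .
\end{equation}
By \eqref{eq:unif}, $\nu_i\le4\nu_j$ everywhere, which settles the case $k\le100\ell^2$. If $|\cB|=1$, all the $\nu_i$ coincide. So assume that $100\ell^2<k\le\Gamma$, and fix $i\ne j$.

Let $\nu_0$ be the law of the histogram of $I\setminus\{i,j\}$ together with one extra point, uniform on $\cB$. By \eqref{eq:unif}, each of these $k-2$ files can be generated by tossing a fair coin, and drawing from the uniform law on heads and from a residual law on tails. Let $\mathcal U$ be the multiset of uniform draws, including the extra point.

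Changing the law of the extra point to $F_j$ turns $\nu_0$ into $\nu_i$. It multiplies the joint law of the coins, the residual draws and $\mathcal U$ by
\[
Y=\frac1{|\mathcal U|}\sum_{w'\in\mathcal U}|\cB|F_j(w')\in[1/2,2].
\]
Hence $\nu_i(h)/\nu_0(h)=\E_0[Y\mid h]$, where $\E_0$ refers to the unchanged experiment. There, Hoeffding's inequality shows that $|\mathcal U|\ge k/4$ and $|Y-1|\le\ell/\sqrt k$, except with negligible probability. By Markov's inequality for the conditional probability of this exception, $|\nu_i(h)/\nu_0(h)-1|\le2\ell/\sqrt k$ outside a set of negligible $\nu_0$-measure. The same holds for $\nu_j$. Finally,
\[
\Pr\{H(w)\ge1,\ h^*=h\mid\cA\}\le\sum_{l\in I}F_l(w)\nu_l(h)\le8k\,\nu_0(h).
\]
A union bound over $i$ and $j$ proves \eqref{eq:ratio}.

Fix $j\in I$, and multiply the $i$th terms of $\tilde V_0$ and $\tilde V_1$ by $\nu_i(h^*)/\nu_j(h^*)$. Call the results $V_0^\circ$ and $V_1^\circ$. By \eqref{eq:bayes}, $\tilde\alpha(w)=\chi_x(V^\circ_1/V^\circ_0)$. By \eqref{eq:ratio}, each sum has changed by at most $L\sqrt k\le L\sqrt{V_0+1}$. If $J$ is a singleton, then $t_i\ge0$ and $\tilde V_1\le Lk$, so the second sum has changed by at most $C\ell\tilde V_1/\sqrt k\le L\tilde V_1^{1/2}\le L\sqrt{V_1+1}$. Thus $(V_0^\circ,V_1^\circ)$ is accurate.

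\emph{Step 4: comparison.} Assume the events of Steps 2 and 3. Both $\tilde\alpha(w)$ and $\beta(w)$ are near $J$, the first as an average and the second by clipping. We show that
\begin{equation}\label{eq:tilde}
|\sqrt{\tilde\alpha(w)}-\sqrt{\beta(w)}|\le L/\sqrt k .
\end{equation}
Let $L_0$ be a sufficiently large fixed power of $\ell$. If $V_0\le L_0$, then $k\le L$, and \eqref{eq:tilde} follows from nearness.

Otherwise $V_0/4\le k\le4V_0$, and both accurate pairs have $V_0/2\le U_0\le2V_0$. In particular, $\hat V_0\ge k/8$. Let $\bar\alpha=\chi_x(V_1/V_0)$. It is an average of numbers near $J$, so clipping can only move an estimate toward it.
\begin{itemize}
\item If $J$ is long, accuracy and $|V_1|\le LV_0$ give $|\chi_x(U_1/U_0)-\bar\alpha|\le L\sqrt{x/k}$. Also $\bar\alpha\ge x/4$.
\item If $J$ is a singleton, accuracy gives $|\sqrt{U_0}-\sqrt{V_0}|\le L$ and $|\sqrt{U_1^+}-\sqrt{V_1}|\le L$, where $U_1^+=\max\{U_1,0\}$. Since $V_1\le LV_0$, it follows that $|\sqrt{U_1^+/U_0}-\sqrt{\bar\alpha}|\le L/\sqrt k$.
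\end{itemize}
In either case, $\sqrt{\tilde\alpha(w)}$ and $\sqrt{\beta(w)}$ are both within $L/\sqrt k$ of $\sqrt{\bar\alpha}$. This proves \eqref{eq:tilde}.

\emph{Step 5: removing the conditioning.} We have $\alpha(w)=\E[\tilde\alpha(w)\mid H]$. Nearness and \eqref{eq:tilde} confine $\tilde\alpha(w)$ to an interval determined by $H$. Outside a negligible set of $H$, the conditional probability that this confinement fails is at most $\Gamma^{-2}$.

Always $0\le\tilde\alpha(w)\le n/H(w)$. When the sample sizes are $n$ and $m$, we also have $k\le\Gamma H(w)$, because either $\cB=\{(0,0)\}$ or every file in $I$ occurs in a sample. So $\alpha(w)$ is within $\Gamma^{-2}n/H(w)\le1/k$ of that interval. This proves \eqref{eq:goal}, and also (ii).

By \eqref{eq:goal}, the sum of $e_i^2$ over any block is at most $L$. The count pairs belonging to one bin meet at most $L$ blocks, which proves (i).

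For (iii), files with $X_i\ge1$ have $\beta_i\le LX_i$ by (ii). A file in a block $\{0\}\times J'$ with $k$ files has $\beta_i\le8|\hat V_1|/k\le Lk'/k$, where $k'$ is the number of files in $\{1\}\times J'$. The numbers $k'$ sum over $J'$ to at most $n$. $\blacksquare$

\section{Proof of Theorem \ref{thm:time}}\label{app:time}
Regard $\rho$ as a function of a real variable $n>0$. Setting each of its five terms equal to $\epsilon$ and solving for $n$ gives the five terms of $n_\epsilon$. Hence $\epsilon/2\le\rho(n_\epsilon)\le2\epsilon$. Also, $\sqrt n\,\rho(n)$ is nonincreasing, and $n_\epsilon\le(1+\sqrt m)\epsilon^{-2}$.

Let $\mathsf n$ be the number of requests in $[0,\tau]$, with mean $\bar n=\Lambda\lambda_r\tau$. Apply the Chernoff bound first to the number of users and then to their requests. If $\bar n\ge1/\epsilon$, the hypotheses give
\begin{equation}\label{eq:n}
\Pr\{\mathsf n\notin[\bar n/4,4\bar n]\}\le2e^{-c\Lambda}+2e^{-c\bar n}\le\epsilon/2 .
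\end{equation}

For the upper bound, let $\bar n\ge\cL(n_\epsilon+1/\epsilon)$. Any $n\ge\bar n/4$ equals $y(n_\epsilon+1/\epsilon)$ for some $y\ge\cL/4$. Then $\rho(n)+1/n\le3\epsilon/\sqrt y$ and $\ell\le C\log(y(m+2)/\epsilon)$. If the constant in $\cL$ is large, the excess in Theorem~\ref{thm:upper} is at most $\epsilon/2$. Since losses lie in $[0,1]$, \eqref{eq:n} gives $\cR_\tau\le\epsilon$.

For the lower bound, we may assume that $n_\epsilon/\cL\ge1/\epsilon$. Put $n=\lceil n_\epsilon/\cL\rceil$, and choose $\tau$ so that $\bar n=4n$. Then $\rho(n)\ge\epsilon\sqrt{\cL/8}$. By taking the constant in $\cL$ large and the bound on $\epsilon$ small, we can make $\bar\rho/\epsilon$ exceed any given constant. Since $n\ge1/\epsilon$, Theorem~\ref{thm:lower} applies, and the bound in its part (b) can be made at least $6\epsilon$.

By \eqref{eq:n}, $n\le\mathsf n\le16n$ with probability at least $1-\epsilon/2$. A label-invariant rule can discard surplus requests at random. So the averaged benchmark is at most $\T^*(\cP^\omega)+3\epsilon/2$ for each $\omega$. Every rule exceeds $\T^*(\cP^\omega)$ by at least $3\epsilon$ on average over $\omega$. Thus $\cR_\tau>\epsilon$, and $\Lambda\lambda_r\tau^*(\epsilon)\ge4n\ge n_\epsilon/\cL$. $\blacksquare$

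\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}
We first check that the linear rules are monotone. Files with equal weights receive equal probabilities, because the minimizer of least norm is unique. If $\beta_i>\beta_j$, then $\pi_i^\beta\ge\pi_j^\beta$, since otherwise exchanging the two probabilities would lower the loss.

Take three groups of $N_0=\lceil4K\rceil$ files, on which $(p_i,q_i)$ equals
\[
(0,0),\qquad\Big(\frac1{N_0},\frac1{3N_0}\Big),\qquad\Big(0,\frac2{3N_0}\Big),
\]
respectively. By convexity, $\T^*(\cP)=g(1/N_0)$. For large $K$ and $n\le K$, the three values of $\sqrt{b_i}$ are more than $2\ell$ apart. On $\cE$, the source counts therefore identify the groups and place them in the stated order. Hence $\T^\circ_{n,m}(\cP,\cQ)\le\T^*(\cP)+1/n$. Since $\rho_3\le1/n+2n^{-2/3}\log K$, Theorem~\ref{thm:upper} gives the upper bound.

Now consider a monotone rule on $\cE$. As $n\le N_0/100$, the middle group has $N_1\ge0.99N_0$ files with $X_i=0$. All files of the two outer groups also have $X_i=0$. By monotonicity, every file in one of the outer groups receives at least as much probability as any of these $N_1$ files. So the $N_1$ files receive at most $1/2$ in total. By Jensen's inequality and Lemma~\ref{lem:g}(a),
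\[
\T(\Pi,\cP)\ge\frac{N_1}{N_0}\,g\Big(\frac1{2N_1}\Big)\ge g\Big(\frac{0.51}{N_0}\Big)-0.01\ge\T^*(\cP)+\frac K2\cdot\frac{0.49}{N_0}-0.01\ge\T^*(\cP)+0.039 .
\]
Since $\Pr(\cE)\ge0.9$ by \eqref{eq:tail}, the expected excess is at least $0.03$. $\blacksquare$

\end{document}
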